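# Dimension-Free First-Order Methods for Distributionally Robust MDPs, and Their Optimality over All Separable Proximal Setups

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order methods for $s$-rectangular distributionally robust Markov decision processes (MDPs) access the ambiguity sets through proximal updates. We ask what the best proximal setup can achieve. In our model, one call minimizes an arbitrary coordinate-separable convex function over the set of one state. Consider $S$ states, $A$ actions, costs in $[0,1]$ and effective horizon $H$. We show that $\tilde O(S\min\{S,H\}H^2/\epsilon)$ calls give an $\epsilon$-optimal policy for all compact convex sets, with only logarithmic dependence on $A$. We prove a lower bound that matches up to logarithms and holds for all randomized algorithms. It requires $H\ge2$, $\epsilon$ below a small multiple of $H$, $S$ at least logarithmic, and $A$ at least a fixed polynomial in $SH^2/\epsilon$. The hard sets are Wasserstein balls with polyhedral ground norms and restricted support. For the six Wasserstein setups of Grand-Clément and Kroer, with $N$ sampled kernels, our method takes $\tilde O(NAS^2H^3/\epsilon)$ operations. At fixed discount this is nearly linear in the input size, and improves their bound of $\tilde O(NA^{2.5}S^{3.5}\epsilon^{-1.5})$.

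## 1 Introduction

The transition probabilities of an MDP are usually estimated from data, and a policy tuned to the estimate may do poorly on the true system. Robust MDPs guard against this by letting an adversary, *nature*, choose the kernel (Iyengar, 2005; Nilim and El Ghaoui, 2005; Wiesemann et al., 2013). In distributionally robust MDPs (DR-MDPs), nature chooses a distribution over kernels (Xu and Mannor, 2010), for example from a Wasserstein ball around $N$ observed kernels (Yang, 2017). If nature's choices in different states are unrelated, a Bellman equation gives an optimal policy. Each Bellman update is then a saddle-point problem.

Grand-Clément and Kroer (2021a,b) solve these problems with first-order methods (FOMs), interleaved with value iteration. At fixed discount, their Wasserstein algorithm takes $\tilde O(NA^{2.5}S^{3.5}\epsilon^{-1.5})$ operations. Longer epochs bring this close to $\tilde O(NA^2S^3/\epsilon)$. The input has size $NAS^2$.

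Their framework leaves many choices open: the distance-generating function, the step sizes, the epoch lengths, the warm starts, and the order in which states are updated. We determine how much all of these choices together can gain.

**Our contributions**

*A dimension-free method.* We weight nature's proximal term for each action by the current probability of that action. This removes every polynomial dimension factor from the iteration count. For arbitrary compact convex sets, $\tilde O(H^3/\epsilon)$ calls per state suffice. A variant needs $\tilde O(SH^2/\epsilon)$ calls per state, although we do not bound its running time (Theorem 2).

*Nearly linear time for Wasserstein balls.* In all six setups of Grand-Clément and Kroer (2021b), the weighted update can be computed in nearly linear time. The total cost is $\tilde O(NAS^2H^3/\epsilon)$ (Theorem 4).

*Optimality over all separable setups.* Our main result is a matching lower bound in the high-dimensional regime described in the abstract (Theorem 5). The algorithm may be randomized, may visit states in any order, and may design a new separable proximal function for every call.

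The complexity is a product of four terms. There are $S$ states, and each needs about $\min\{S,H\}$ Bellman updates. An update needs accuracy $\epsilon/H$, and its payoffs have range $H$. One might hope to shrink the first term by sampling states and the second by warm starts. One might hope to shrink the last two by the total-variance argument that saves a factor $H$ in sample complexity (Azar et al., 2013). The theorem rules out all of these savings in the worst case.

**Related works**

*Algorithms for robust MDPs.* Specialized Bellman updates exploit explicit descriptions of the sets (Ho et al., 2026). For Wasserstein balls whose type equals the index of the ground norm, Yu et al. (2023) give quasi-linear updates. Wolter and Sutter (2026) develop primal-dual FOMs for entropy-regularized problems with $(s,a)$-rectangular Kullback–Leibler sets. Recent preprints give polynomial-time algorithms, at every discount factor, for rational $(s,a)$-rectangular models (arXiv:2612.22698) and for approximating concurrent stochastic games (arXiv:2612.28612). They allow polynomial dependence on $A$, so they do not conflict with our lower bound.

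*Techniques for the upper bound.* Our regularizer is a dilated entropy (Hoda et al., 2010), used in the manner of area convexity (Sherman, 2017; Cohen et al., 2021; Jambulapati and Tian, 2023). We adapt this idea to an arbitrary set that couples the actions, with one inexact call per iteration. Monotone value updates come from Sidford et al. (2018). The variant for few states uses the pyramid cuts of Chen et al. (2024), and we claim no novelty for that cutting argument.

*Lower bounds.* Hard instances built from hidden chains go back to Nemirovski and Yudin (1983). Proximal versions for static problems appear in Woodworth and Srebro (2016) and Peng et al. (2026), and Ouyang and Xu (2021) treat bilinear saddle points. Goyal and Grand-Clément (2023) bound the speed of value iteration schemes under a span assumption. Our construction must also survive arbitrary reweighting of the proximal term, and must make the static and dynamic costs multiply.

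**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta(n)$ for the probability simplex. Vector inequalities are componentwise. The symbol $\tilde O$ hides polylogarithmic factors in all parameters.

## 2 Distributionally Robust MDP

A DR-MDP has $S$ states, $A$ actions, costs $c_{sa}\in[0,1]$, an initial distribution $p_0$ and a discount factor $\lambda\in(0,1)$. Set $H=1/(1-\lambda)$.

At each visit to state $s$, a kernel in $\mathcal U=\Delta(S)^A$ is drawn afresh from a distribution that nature selects in an ambiguity set. Only the mean of that distribution affects the expected cost. Let $\mathbb B_s\subseteq\mathcal U$ be the set of possible means, assumed nonempty, compact and convex. This includes $s$-rectangular robust MDPs with such sets.

For a policy $x\in\Delta(A)^S$ and a kernel $y\in\prod_s\mathbb B_s$, define

$$F^x(v)_s=\max_{y'\in\mathbb B_s}\sum_a x_{sa}(c_{sa}+\lambda y_a'^\top v),\qquad F_y(v)_s=\min_a\,(c_{sa}+\lambda y_{sa}^\top v).$$

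The Bellman operator is $F=\min_xF^x=\max_yF_y$. These operators are monotone $\lambda$-contractions in $\|\cdot\|_\infty$. Their fixed points satisfy $v_y\le v^*\le v^x$, where $v^x$ is the worst-case cost of $x$ and $v^*$ is the optimal value vector (Wiesemann et al., 2013). For each of these operators $G$, iteration shows that

$$G(v)\le v+t\mathbf 1\quad\Longrightarrow\quad \operatorname{fix}(G)\le v+tH\mathbf 1, \tag{1}$$

and the same holds with both inequalities reversed.

A policy is *$\epsilon$-optimal* if $p_0^\top(v^x-v^*)\le\epsilon$. The *duality gap* of $(x,y)$ is $\|v^x-v_y\|_\infty$. A gap of at most $\epsilon$ implies $\epsilon$-optimality for every $p_0$.

### 2.1 Wasserstein Distributionally Robust MDP

Fix a state, samples $\hat y_1,\dots,\hat y_N\in\mathcal U$, a norm $d$ on $\mathbb R^{A\times S}$, a type $p$ and a radius $\theta$. The means of the Wasserstein ball are the averages $\frac1N\sum_iy_i$ over the tuples in

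$$\tilde{\mathbb B}_s=\Big\{(y_i)_i\in\mathcal U^N:\ \Big(\tfrac1N\textstyle\sum_i d(y_i-\hat y_i)^p\Big)^{1/p}\le\theta\Big\}, \tag{2}$$

with a maximum over $i$ when $p=\infty$ (Grand-Clément and Kroer, 2021b, Section 2.1). The *six setups* of that paper are $(d,p)=(\ell_1,1),(\ell_2,2),(\ell_\infty,1)$, and the same three norms with $p=\infty$. One may also restrict the distributions to a convex support $\Xi\subseteq\mathcal U$, which replaces $\mathcal U$ in (2).

### 2.2 Proximal oracles

To cover both descriptions, let nature choose from a compact convex set $Y_s\subseteq\Delta(M)^A$, where outcome $j\in[M]$ leads to a known state $s(j)$. In the *plain* representation, $M=S$ and $Y_s=\mathbb B_s$. For (2), take $M=NS$ and give outcome $(i,s')$ probability $y_{i,a,s'}/N$ under action $a$.

A **call** specifies a state $s$ and continuous convex functions $\varphi_{aj}:[0,1]\to\mathbb R$. It returns

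$$\operatorname*{arg\,min}_{y\in Y_s}\ \sum_{a,j}\varphi_{aj}(y_{aj}),$$

with ties broken by least Euclidean norm. The algorithm knows all the data except the sets $Y_s$. Euclidean and entropic proximal updates are calls, as are all their diagonal reweightings and linear optimization over $Y_s$.

## 3 First-Order Methods for DR-MDP

**Proximal setup.** Fix a state $s$ and $v\in[0,H]^S$. Put

$$q_a(y)=\frac1H\sum_j y_{aj}\,(c_{sa}+\lambda v_{s(j)}),\qquad h_a(y)=-\sum_jy_{aj}\ln y_{aj}.$$

Then $q_a(y)\in[0,1]$ and $F(v)_s=H\min_x\max_{y\in Y_s}\langle x,q(y)\rangle$.

An unweighted regularizer $\sum_ah_a(y)$ can vary by as much as $A\ln M$. The weighted regularizer $\langle x,h(y)\rangle$ varies by at most $\ln M$. Its weights change over time, and we compensate by including $h$ in the policy update.

> **Algorithm 1** (approximate Bellman update). *Input:* $s$, $v$, tolerance $\eta>0$.
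>
> 1. Set $\kappa=2+\ln M$, $\gamma=250\kappa^2$ and $T=\lceil H(250\kappa\ln A+8)/\eta\rceil$. Let $x^1$ be uniform.
> 2. For $t=1,\dots,T$, with $X^t=x^1+\dots+x^t$:
>    - let $y^t$ maximize $\Psi_t(y)=\kappa\langle X^t+x^t,q(y)\rangle+\langle x^t,h(y)\rangle$ over $Y_s$;
>    - set $x^{t+1}_a\propto\exp\big(\big[h_a(y^t)-\kappa\sum_{\tau\le t}q_a(y^\tau)\big]/\gamma\big)$.
> 3. Return the averages $\bar x,\bar y$ of the first $T$ iterates, and $f=H\min_aq_a(\bar y)$.

Each iteration makes one call.

**Proposition 1.** *Even if each $y^t\in Y_s$ maximizes $\Psi_t$ only up to an additive error $1/T$,*

$$f=F_{\bar y}(v)_s\le F(v)_s\le F^{\bar x}(v)_s\le f+\eta .$$

The proof is in Appendix A.

**Algorithm for DR-MDP.** We maintain an upper and a lower value vector, certified by a policy and a kernel respectively.

> **Algorithm 2.** *Input:* $\epsilon$.
>
> 1. Set $u^0=H\mathbf 1$, $l^0=0$ and $E_\ell=H(1-\frac1{2H})^\ell$. Choose any policy $x$ and admissible kernel $y$.
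> 2. For $\ell=0,1,\dots$, while $E_\ell>\epsilon/2$, set $\eta_\ell=E_\ell/(2H)$. For every state $s$:
>    - Run Algorithm 1 on $(s,u^\ell,\eta_\ell)$. Set $u_s^{\ell+1}=\min\{u^\ell_s,f+\eta_\ell\}$. If this is a strict decrease, set $x_s=\bar x$.
>    - Run Algorithm 1 on $(s,l^\ell,\eta_\ell)$. Set $l_s^{\ell+1}=\max\{l^\ell_s,f\}$. If this is a strict increase, set $y_s=\bar y$.
> 3. Return $(x,y)$.

**Theorem 2.** *Let $0<\epsilon\le H$, and let the sets $Y_s$ be nonempty, compact and convex.*

*(a) Algorithm 2 returns a pair with duality gap at most $\epsilon$ after*
$$O\big(SH^3\epsilon^{-1}\log(2A)\log(2M)\big)\ \text{calls}.$$

*(b) There is a deterministic algorithm, not necessarily time-efficient, that does so after*
$$O\big(S^2H^2\epsilon^{-1}\log(2A)\log(2M)\log(2H^2/\epsilon)\big)\ \text{calls}.$$

*Proof.* We prove (a) here and (b) in Appendix B.

The inequality $F^x(u^\ell)\le u^\ell$ holds initially. After epoch $\ell$, the updated policy satisfies $F^x(u^\ell)\le u^{\ell+1}$. This follows from Proposition 1 at the states that changed, and from the induction hypothesis at the others. Since $u^{\ell+1}\le u^\ell$, monotonicity gives $F^x(u^{\ell+1})\le u^{\ell+1}$. Hence $v^x\le u^\ell$ throughout, by (1). Symmetrically, $l^\ell\le v_y$. In particular, both vectors stay in $[0,H]^S$.

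Proposition 1 also gives $u^{\ell+1}\le F(u^\ell)+\eta_\ell\mathbf 1$ and $l^{\ell+1}\ge F(l^\ell)-\eta_\ell\mathbf 1$. Since $\lambda E_\ell+\eta_\ell=E_{\ell+1}$, induction yields

$$v^*-E_\ell\mathbf 1\le l^\ell\le v_y\le v^x\le u^\ell\le v^*+E_\ell\mathbf 1 .$$

The final gap is therefore at most $\epsilon$. Epoch $\ell$ makes $O(SH^2\kappa\log(2A)/E_\ell)$ calls, and $\sum_\ell1/E_\ell=O(H/\epsilon)$ over the executed epochs. ∎

## 4 Convergence rate for Wasserstein balls

We count real arithmetic operations, including $\exp$ and $\ln$, at unit cost.

**Proposition 3.** *In each of the six setups, a point of (2) that maximizes $\Psi_t$ up to $1/T$ can be computed in $NAS\operatorname{polylog}(NAST)$ operations.*

Appendix C proves this by nesting at most four one-dimensional searches.

**Theorem 4.** *In each of the six setups, for every radius and every $0<\epsilon\le H$, Algorithm 2 returns a pair with duality gap at most $\epsilon$ in $\tilde O(NAS^2H^3/\epsilon)$ operations.*

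*Proof.* Apply Theorem 2(a) with $M=NS$. Proposition 1 permits the inexact calls supplied by Proposition 3. The rest of an iteration costs $O(NAS)$. ∎

At fixed discount, this improves the main bound of Grand-Clément and Kroer (2021b) by a factor $(AS)^{1.5}\epsilon^{-1/2}$, and their limiting bound by a factor $AS$, up to logarithms. For $(\ell_1,1)$, $(\ell_2,2)$ and $(\ell_\infty,\infty)$, the specialized updates of Yu et al. (2023) have a better dependence on $\epsilon$. Theorem 4 is therefore mainly of interest for the other three setups.

## 5 Lower bound for separable proximal setups

Write $\mathcal L=\ln(SH^2/\epsilon)$.

**Theorem 5.** *There are absolute constants $c,C>0$ with the following property. Suppose that*

$$H\ge2,\qquad 0<\epsilon\le cH,\qquad S\ge C\mathcal L,\qquad A\ge C(SH^2/\epsilon)^9 .$$

*Consider any randomized algorithm that makes at most*

$$c\,S\,\min\{H,S/\mathcal L\}\,\frac{H^2}{\epsilon}$$

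*calls and outputs a stationary policy. There is an instance, in the plain representation, on which its output is $\epsilon$-optimal with probability at most $1/3$.*

*In this instance, each $\mathbb B_s$ is the mean set of a Wasserstein ball, of any prescribed type, with $N=1$. The nominal kernel and a polyhedral support are known. The ground norm is polyhedral, depends on the state, and is unknown to the algorithm.*

Together with Theorem 2, this determines the complexity of the model.

**Corollary 6.** *Under the conditions of Theorem 5, the minimax number of calls needed to find an $\epsilon$-optimal policy with probability $2/3$, in the plain representation, is*

$$S\,\min\{S,H\}\,H^2/\epsilon$$

*up to factors polynomial in $\mathcal L$ and $\log A$.*

The proof of Theorem 5, given in Appendix D, has three ingredients.

1. *A chain inside each state.* Nature may be forced to send probability to a cheap absorbing state. She can offset it by sending equal probability to an expensive one, but this forces a new loss on another hidden set of actions. The chain has $T\approx H^2/\epsilon$ links, and a separable call discovers at most one of them. If the last link cannot be offset, the decision maker gains about $1/T$ in net absorption probability.

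2. *A hidden mask.* If the profitable actions were absorbed quickly, this gain would be collected only once and would be worth $H/T$. We hide a subset of actions with the same net gain but with total absorption probability of the same order. The gain is then collected about $H$ times and is worth $H^2/T\approx\epsilon$.

3. *A chain across states.* The states have hidden levels. A chain of level $k$ starts only when nature blocks the exits to the states of level $k$. Its end reveals whether the current state has level $k+1$. Learning enough of the next level requires finishing the chain at a constant fraction of all states.

**Remark 7.** Grand-Clément and Kroer (2021b) raise the possibility of a linear convergence rate. Fix $\lambda\ge1/2$ and take $S=\Theta(\log(1/\epsilon))$. For general ground norms, Theorem 5 then excludes every bound of the form $\operatorname{poly}(S)A^b\operatorname{polylog}(1/\epsilon)$ with $b<1/9$. The theorem does not apply to the six explicit setups, or to algorithms that read a description of the sets. We have not optimized the exponent $9$, and we do not determine the complexity for small $A$.

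## A Proof of Proposition 1

**Elementary inequalities.** Let $p,p'\in\Delta(M)$, $\rho=\|\sqrt p-\sqrt{p'}\|_2$ and $w\in[0,1]^M$. Write $h$ for the entropy. Then

$$|\langle w,p-p'\rangle|\le\rho,\qquad |h(p)-h(p')|\le4\kappa\rho,\qquad h\Big(\frac{p+p'}2\Big)\ge\frac{h(p)+h(p')}2+\frac{\rho^2}4. \tag{3}$$

The first inequality follows from $\frac12\|p-p'\|_1\le\rho$, which is Cauchy–Schwarz.

For the second, consider $u\mapsto-\sum_ju_j^2\ln u_j^2$ on the nonnegative part of the unit ball. Its gradient has norm at most $2(\sum_ju_j^2\ln^2u_j^2)^{1/2}+2$. Split the sum according to whether $u_j^2\ge e^{-\kappa}$. Since $t\ln^2t$ increases on $[0,e^{-2}]$, the sum is at most $(1+e^{-2})\kappa^2$. The gradient thus has norm at most $4\kappa$.

For the third, apply $(1+t)\ln(1+t)+(1-t)\ln(1-t)\ge t^2$ with $t=(p_j-p_j')/(p_j+p_j')$. Coordinate $j$ then contributes at least

$$\frac{(p_j-p'_j)^2}{4(p_j+p'_j)}\ge\frac14\Big(\sqrt{p_j}-\sqrt{p_j'}\Big)^2 .$$

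Next, let $x,x'\in\Delta(A)$ and $\|e\|_\infty\le\gamma/2$. The Gibbs variational inequality and the bound $\exp(t)\le1+t+t^2$ for $|t|\le1$ give

$$\langle x'-x,e\rangle\le\frac\gamma2\,\mathrm{KL}(x'\|x)+\frac2\gamma\sum_ax_ae_a^2. \tag{4}$$

**A potential function.** Write $q^t=q(y^t)$, $h^t=h(y^t)$, $h^0=0$ and $K_t=\mathrm{KL}(x^{t+1}\|x^t)$. The exponents defining $x^{t+1}$ and $x^t$ differ by numbers in $[-2\kappa/\gamma,\kappa/\gamma]$. Hence $x^{t+1}\le2x^t$ and $K_t\le3\kappa/\gamma$. Define

$$\Lambda_t=\gamma\ln\sum_a\exp\Big(\frac{h^t_a-\kappa\sum_{\tau\le t}q^\tau_a}{\gamma}\Big),\qquad P_t=\kappa\langle X^{t+1},q^t\rangle+\Lambda_t .$$

Fix $t<T$, and put $\Delta q=q^{t+1}-q^t$, $\Delta h=h^{t+1}-h^t$ and $D=\sum_ax^t_a\|\sqrt{y_a^{t+1}}-\sqrt{y_a^t}\|_2^2$.

The midpoint of $y^t$ and $y^{t+1}$ lies in $Y_s$. Approximate optimality of $y^t$ and the last inequality in (3) give

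$$\kappa\langle X^t+x^t,\Delta q\rangle+\langle x^t,\Delta h\rangle=\Psi_t(y^{t+1})-\Psi_t(y^t)\le\frac2T-\frac D2. \tag{5}$$

The definition of $x^{t+2}$ gives the identity $\Lambda_{t+1}-\Lambda_t=\langle x^{t+2},\Delta h-\kappa q^{t+1}\rangle-\gamma K_{t+1}$. Therefore

$$\begin{aligned}P_{t+1}-P_t&=\kappa\langle X^{t+1},\Delta q\rangle+\langle x^{t+2},\Delta h\rangle-\gamma K_{t+1}\\&\le\frac2T-\frac D2+\langle x^{t+1}-x^t,\kappa\Delta q+\Delta h\rangle+\langle x^{t+2}-x^{t+1},\Delta h\rangle-\gamma K_{t+1},\end{aligned}$$

where the inequality uses (5).

By (3) and (4), the first remaining inner product is at most $\frac\gamma2K_t+50\kappa^2D/\gamma$. Using also $x^{t+1}\le2x^t$, the second is at most $\frac\gamma2K_{t+1}+64\kappa^2D/\gamma$. Since $114\kappa^2/\gamma<1/2$,

$$P_{t+1}+\tfrac\gamma2K_{t+1}\le P_t+\tfrac\gamma2K_t+\tfrac2T .$$

As $P_1\le\gamma\ln A+3\kappa$, we obtain $P_T\le\gamma\ln A+4.5\kappa+2(T-1)/T$.

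**The duality gap.** We have $\Lambda_T\ge-\kappa T\min_aq_a(\bar y)$. Also,

$$\kappa\langle X^{T+1},q^T\rangle\ge\Psi_T(y^T)-2\kappa\ge\kappa T\max_{y\in Y_s}\langle\bar x,q(y)\rangle-2\kappa-\frac1T .$$

Combining the three bounds,

$$\max_{y\in Y_s}\langle\bar x,q(y)\rangle-\min_aq_a(\bar y)\le\frac{\gamma\ln A+8\kappa}{\kappa T}\le\frac\eta H .$$

This is the last inequality of the proposition. The others follow from the definition of $F$. ∎

## B Proof of Theorem 2(b)

All norms in this appendix are $\ell_\infty$. Set $\eta=\epsilon/(6H)$. Running Algorithm 1 at every state evaluates $F$ on $[0,H]^S$ within $\eta$, using $O(SH^2\kappa\log(2A)/\epsilon)$ calls. We choose successive evaluation points $v^1,v^2,\dots$.

**Consistent evaluations.** We correct the answers to vectors $f^k\in[0,H]^S$ satisfying

$$\|f^k-F(v^k)\|\le\eta,\qquad\|f^k-f^j\|\le\lambda\|v^k-v^j\|\quad(j<k).$$

In coordinate $s$, consider $[0,H]$ and the intervals $f^j_s\pm\lambda\|v^k-v^j\|$ for $j<k$. By induction, they meet each other, and each meets the interval $F(v^k)_s\pm\eta$. Intervals that meet pairwise have a common point. Projecting the raw answer onto the intersection of the former intervals therefore gives a suitable $f^k_s$.

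Any finite list of corrected answers is interpolated by the map

$$\tilde F(v)_s=\min\Big\{H,\ \min_j\big(f^j_s+\lambda\|v-v^j\|\big)\Big\},$$

which is a $\lambda$-contraction of $[0,H]^S$.

**Cuts.** Start with $\mathcal K_0=[0,H]^S$. Let $v^k$ minimize $\int_{\mathcal K_{k-1}}\|u-v\|\,du$ over $v\in\mathbb R^S$. Clipping shows that it can be chosen in the cube.

The pyramids $\mathcal P_s^\pm=\{u:\pm(u_s-v^k_s)=\|u-v^k\|\}$ partition $\mathbb R^S$ up to null sets. The first-order condition for $v^k$ says that $\mathcal P_s^+$ and $\mathcal P_s^-$ contain equal volumes of $\mathcal K_{k-1}$.

Stop if $\|f^k-v^k\|\le\eta$. Otherwise, for each $s$, select $\mathcal P_s^+$ if $f^k_s>v^k_s$ and $\mathcal P_s^-$ if not. Let $\mathcal K_k$ be the part of $\mathcal K_{k-1}$ in the selected pyramids. Its volume is half that of $\mathcal K_{k-1}$.

Suppose that $k$ steps pass without stopping. Let $\tilde v$ be the fixed point of $\tilde F$ for these $k$ answers, and set $r=\eta/(6H)$. Take $u$ in the cube with $\|u-\tilde v\|\le r$, and consider any step $j\le k$.

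Since $\eta<\|f^j-v^j\|\le2\|\tilde v-v^j\|$, the distance $D=\|u-v^j\|$ exceeds $\eta/2-r\ge2rH$. If $u\in\mathcal P_s^+$ at that step, then

$$f^j_s\ge\tilde v_s-\lambda(D+r)\ge v^j_s+D/H-2r>v^j_s .$$

So $\mathcal P_s^+$ was selected. The case $u\in\mathcal P_s^-$ is symmetric. Hence $u\in\mathcal K_k$, which gives $2^{-k}H^S\ge r^S$ and $k\le S\log_2(6H^2/\eta)$.

At the stopping point $v$, we have $\|F(v)-v\|\le2\eta$. The pair returned there by Algorithm 1 satisfies $F^x(v)\le v+3\eta\mathbf 1$ and $F_y(v)\ge v-3\eta\mathbf 1$. By (1), its gap is at most $6\eta H=\epsilon$. Multiplying the number of evaluations by their cost proves the bound. ∎

## C Proof of Proposition 3

We use two standard searches.

**Search on an interval.** Suppose a convex function on an interval has oscillation at most $\Gamma$ and can be evaluated within $\xi$. By convexity, a ternary-search step increases the minimum over the retained interval by at most $2\xi$. Once that interval has relative length $\xi/\Gamma$, one of its endpoints is within $2\xi$ of its minimum. Thus $O(\log(\Gamma/\xi))$ evaluations give error $O(\xi\log(\Gamma/\xi))$.

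**Search on a multiplier.** Let $f,g$ be convex on a compact convex set, with $|g|\le G$. Suppose we can find a $\xi$-minimizer $y_\alpha$ of $f+\alpha g$ for each $\alpha\in[0,\Gamma]$. We can then minimize $f+\Gamma\max\{g,0\}$ within $3\xi$, as follows.

If $g(y_0)\le0$ or $g(y_\Gamma)\ge0$, return that point. Otherwise, bisection finds $\alpha<\alpha'\le\alpha+\xi/G$ with $g(y_\alpha)>0\ge g(y_{\alpha'})$. Both points minimize $f+\alpha g$ within $3\xi$. Mix them with weights that make the average of their $g$-values zero. The mixture has $g\le0$, and its $f$-value is at most $\min(f+\alpha g)+3\xi$, as required.

This takes $O(\log(\Gamma G/\xi))$ steps. For affine $g$, the same argument on $[-\Gamma,\Gamma]$ minimizes $f+\Gamma|g|$.

**Decomposition.** We may assume $\theta\le2A$. Regard $\Phi=-\Psi_t$ as a separable convex function of $(y_i)_i\in[0,1]^{NAS}$. It satisfies $|\Phi(y)-\Phi(y')|\le\Pi\|y-y'\|_\infty^{1/2}$ for some $\Pi=\operatorname{poly}(NAST)$.

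Replace each row-sum constraint by the penalty $\Gamma|\sum_{s'}y_{i,a,s'}-1|$. Treat the Wasserstein constraint as follows.

- For $(\ell_q,q)$ with $q\in\{1,2\}$, penalize the positive part of $\frac1N\sum_i\|y_i-\hat y_i\|_q^q-\theta^q$.
- For $(\ell_q,\infty)$ with $q\in\{1,2\}$, penalize the positive part of $\|y_i-\hat y_i\|_q^q-\theta^q$ separately for each $i$.
- For $(\ell_\infty,\infty)$, keep the constraint as a box.
- For $(\ell_\infty,1)$, introduce $r_i\in[0,1]$, impose $\|y_i-\hat y_i\|_\infty\le r_i$, and penalize the positive part of $\frac1N\sum_ir_i-\theta$.

Fixing the multiplier of a Wasserstein penalty separates the samples. In the last case, we next search over each $r_i$, in which the partial minimum is convex. The problem now separates into rows. Fixing a row's multiplier leaves scalar convex problems.

There are at most four nested searches. Errors add over at most $NAS$ subproblems and grow by a logarithmic factor at each layer. So we minimize the penalized objective within $1/(2T)$ in $NAS\operatorname{polylog}(NAST\Gamma)$ operations.

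**Restoring feasibility.** The penalized minimum is at most the constrained minimum. Hence every violation is at most $\zeta=(\Pi+1)/\Gamma$, which we make smaller than $1/2$.

Normalize the rows. This moves each coordinate by at most $2\zeta$. The left side of the inequality in (2) is a norm of $y-\hat y$, and it is now at most $\theta+\zeta'$, where $\zeta'=\sqrt\zeta+2AS\zeta$. If it exceeds $\theta$, shrink $y$ toward $\hat y$ until it equals $\theta$. This moves each coordinate by at most $N\zeta'$.

For a sufficiently large $\Gamma=\operatorname{poly}(NAST)$, these repairs change $\Phi$ by at most $1/(2T)$. ∎

## D Proof of Theorem 5

We use costs in $\{-1,0,1\}$ and prove an excess cost greater than $2\epsilon$. Replacing each cost $c_{sa}$ by $(c_{sa}+1)/2$ then gives the theorem.

### D.1 The instance

Let $c_1=e^{-8}/50000$. Let $c_2>0$ be a small constant and $C_1$ a large integer constant, both chosen at the end. Let $R$ be the largest even integer not exceeding $\min\{H,c_2S/\mathcal L\}$, and set

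$$T=\Big\lfloor\frac{c_1H^2}\epsilon\Big\rfloor,\quad n=8\Big\lfloor\frac{S-2}{16}\Big\rfloor,\quad \beta=\frac1{32R},\quad\delta=\frac1{32T},\quad m=C_1nR^2T^4,\quad Q=\frac{nRT}{16}.$$

For suitable $c$ and $C$, the hypotheses give $T\ge H$, $R\ge2$, $n\ge S/3$ and $A\ge n+1+2RTm^2$. They also make $Q$ at least the number of calls in the theorem.

**States.** There are absorbing states $\bot$ and $\top$, with costs $-1$ and $1$ and hence values $-H$ and $H$. Each *site* $i\in[n]$ consists of two states $i^-$ and $i^+$. These have zero cost and the same ambiguity set $\mathbb B_i$. The distribution $p_0$ is uniform on these $2n$ states. Any remaining states are absorbing and unreachable.

**Actions.** Site $i$ has two kinds of actions.

- An *exit action* $j\in\{0,\dots,n\}$ has a parameter $z_j\in[0,1]$. It leads to $i^+$ with probability $z_j$ and to $j^-$ otherwise, where $0^-=\bot$.
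- A *chain action* $a=(k,t,r,u,\sigma)$ has level $k\in\{0,\dots,R-1\}$, group $t\in[T]$, row $r\in[m]$, column $u\in[m]$ and sign $\sigma\in\{\pm1\}$. Its parameters are $b_a,g_a\in[0,1/2]$. It leads to $\bot,\ i^-,\ \top,\ i^+$ with respective probabilities $b_a,\ \frac12-b_a,\ g_a,\ \frac12-g_a$.

Any remaining actions lead surely to $i^+$. Each transition probability depends on at most one parameter. Therefore the objective of a call, and the squared norm used to break ties, are separable in $(z,b,g)$.

**Known constraints.** For every $k$ and $t$, we impose the budgets

$$\sum_{j=1}^nz_j\le\frac n8,\qquad\frac1{2m}\sum_{r,u,\sigma}b_{ktru\sigma}\le1,\qquad\frac1{2m}\sum_{r,u,\sigma}g_{ktru\sigma}\le1. \tag{K}$$

**Hidden constraints.** Let $L_0=\{0\}$. For each $k\in[R]$, put each site in $L_k$ with probability $\beta$. Let $Z_k$ be the average of $z_j$ over $j\in L_k$, with $Z_k=0$ if $L_k$ is empty.

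For every site, level and group, draw a uniform row $r_t\in[m]$ and a uniform sign vector $\xi_t\in\{\pm1\}^m$. All random choices are independent. Fix a site $i$ and a level $k$. For $f\in\{b,g\}$, define the averages over the hidden row and over its hidden half:

$$\bar f_t=\frac1{2m}\sum_{u,\sigma}f_{k,t,r_t,u,\sigma},\qquad\tilde f_t=\frac1m\sum_uf_{k,t,r_t,u,\xi_{t,u}} .$$

With $\bar g_{T+1}=0$, *chain $(i,k)$* consists of the constraints

$$\begin{aligned}
&|Z_k-2\bar b_1|\le\tfrac12, &&&&\text{(H1)}\\
&|\bar b_{t+1}-\bar g_t|\le\delta &&(t<T), &&\text{(H2)}\\
&|(\tilde b_t-\tilde g_t)-(\bar b_t-\bar g_t)|\le\delta &&(t\le T), &&\text{(H3)}\\
&|\tilde g_t-\bar g_t+\bar g_{t+1}|\le\delta &&(t\le T), &&\text{(H4)}\\
&|\bar g_T|\le\delta &&\text{only if } i\in L_{k+1}. &&\text{(H5)}
\end{aligned}$$

The set $\mathbb B_i$ is defined by (K) and all $R$ chains of site $i$.

**Wasserstein representation.** Let $\Xi$ be the polytope of kernels given by the parameter ranges, and let $\hat y$ correspond to $z=b=g=0$. Put absolute values on the summands in (K). Together with $|z_0|\le1$ and (H1)–(H5), these inequalities define the unit ball of a polyhedral norm on the parameter space.

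Thus $\mathbb B_i=\{y\in\Xi:\|y-\hat y\|\le1\}$. By Jensen's inequality and the use of point masses, this is the mean set of the unit Wasserstein ball of any type around the point mass at $\hat y$, with support $\Xi$.

### D.2 Optimal values

The two states of a site have the same optimal value, denoted $v_i^*$. Put $w_0=H^2/(100T)$.

**Lemma 8.** *If every $L_k$ is nonempty, then $v_i^*\le-e^{-8}w_0$ for all $i\in L_1\cup\dots\cup L_R$.*

*Proof.* We show by induction that $v^*\le-w_k$ on $L_k$, where $w_k=w_0(1+8/H)^{-k}$. This suffices because $R\le H$. The case $k=0$ holds since $\bot$ has value $-H$.

Let $i\in L_{k+1}$ and write $v_i^*=-w$. Exit action $i$ stays at site $i$, so $w\ge0$. Take a kernel attaining the maximum in $F(v^*)=\max_yF_y(v^*)$. Under it, every action at $i$ has Bellman value at least $-w$. Recall that $\lambda\ge1/2$.

*Case $Z_k<3/4$.* Averaging over the exit actions in $L_k$ gives

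$$-w\le-\lambda Z_kw-\lambda(1-Z_k)w_k .$$

Hence $w\ge w_k\big/\big(1+\frac{1-\lambda}{\lambda(1-Z_k)}\big)\ge w_{k+1}$.

*Case $Z_k\ge3/4$.* Constraint (H1) gives $\bar b_1\ge1/8$. Sum (H3) over $t$ and use (H2) and (H5). Separately, sum (H4) over $t$. We obtain

$$\nu:=\frac1T\sum_t(\tilde b_t-\tilde g_t)\ge\frac{\bar b_1-2T\delta}{T}\ge\frac1{16T},\qquad \frac1T\sum_t\tilde g_t\le\frac{\bar g_1+T\delta}T\le\frac1T\le16\nu .$$

Consider the uniform mixture of the actions $(k,t,r_t,u,\xi_{t,u})$ over $t$ and $u$. Its total absorption probability is at most $33\nu$. Its probability of $\bot$ exceeds its probability of $\top$ by $\nu$. Thus

$$-w\le-\lambda(1-33\nu)w-\lambda H\nu .$$

Since $T\ge H$, it follows that

$$w\ge\frac{\lambda H\nu}{1/H+33\nu}\ge\frac{H/2}{16T/H+33}\ge\frac{H^2}{98T}\ge w_0 .\qquad∎$$

### D.3 Simulating the oracle

Condition on the algorithm's random seed, so that it is deterministic and makes at most $Q$ calls. Calls at absorbing states reveal nothing. We run the algorithm against a simulator that exposes the hidden data gradually.

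The simulator has a current level $k$, initially $0$. At level $k$, it has exposed $L_0,\dots,L_k$ and the rows and signs of all chains of levels below $k$. For each site, it counts the calls made at either state of that site since the level last changed.

The $\tau$-th such call at site $i$ is answered exactly over a relaxation of $\mathbb B_i$. The relaxation keeps the parameter ranges, (K), and all chains of levels below $k$. It drops all chains of levels above $k$. Chain $(i,k)$ is treated as follows.

- If $\tau\le T$, the simulator exposes $r_1,\dots,r_\tau$ and $\xi_1,\dots,\xi_{\tau-2}$. It keeps (H1), keeps (H2) for $t\le\tau-1$, and keeps (H3) and (H4) for $t\le\tau-2$.
- If $\tau>T$, it exposes the entire chain and whether $i\in L_{k+1}$. It keeps the entire chain, and we call the site *finished*.

After the call that finishes the $(n/8)$-th site, the level increases by one and all counters are reset.

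Each level takes at least $n(T+1)/8$ calls, so the simulator never reaches level $k^*=R/2$. Its answers depend only on exposed data. Given the exposed data, the unexposed variables remain independent with their original laws.

Put $\varrho=e^{-\beta n/200}$. Chernoff bounds give two facts.

- For each $k\ge1$, each of the events $|L_k|<0.9\beta n$ and $|L_k|>2\beta n$ has probability at most $\varrho$.
- A sum of independent $[0,1]$-valued variables with mean at most $\beta n/8$ exceeds $\beta n/5$ with probability at most $\varrho$.

**Lemma 9.** *Except with probability $64/C_1+(Q+2)R\varrho$, all answers of the simulator equal those of the true oracle.*

*Proof.* If the least-norm minimizer over a relaxation lies in $\mathbb B_i$, it is also the least-norm minimizer over $\mathbb B_i$. So it suffices to check the dropped constraints. They follow from three conditions on the answer.

1. If $\tau\le T$, then in chain $(i,k)$:
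   - $\bar g_t\le\delta/2$ for $t\ge\tau$;
   - $\bar b_t\le\delta/2$ for $t>\tau$;
   - $|\tilde f_t-\bar f_t|\le\delta/2$ for $t\ge\tau-1$ and $f\in\{b,g\}$.
2. In every chain of site $i$ of level above $k$, the same three bounds hold for all $t$.
3. $Z_{k'}\le1/2$ for $k<k'<R$.

Consider a row average in condition 1 or 2. We claim that the values being averaged are determined before the row $r_t$ is exposed. This is clear except for $\bar g_\tau$ in chain $(i,k)$.

In the relaxation, the $g$-variables of that group appear only in their own ranges and their own budget in (K). The relaxation is therefore a product of a known set for these variables and a set for all the others. The objective and the tie-breaking rule are separable, so the answer on these variables depends only on the submitted functions. Those functions were chosen before $r_\tau$ was exposed, which proves the claim. This is the only place where separability is used.

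By (K), each such row average has conditional mean at most $1/m$. By Markov's inequality, it exceeds $\delta/2$ with probability at most $2/(m\delta)$.

Each sign vector in conditions 1 and 2 is still unexposed when the answer is determined. Given the answer and $r_t$,

$$\tilde f_t-\bar f_t=\frac1{2m}\sum_u\xi_{t,u}\,(f_{k,t,r_t,u,+1}-f_{k,t,r_t,u,-1})$$

has mean zero and variance at most $1/(16m)$. By Chebyshev's inequality, its absolute value exceeds $\delta/2$ with probability at most $1/(4m\delta^2)$.

Summing over calls, levels and groups, conditions 1 and 2 fail with probability at most

$$QRT\Big(\frac4{m\delta}+\frac1{2m\delta^2}\Big)\le\frac{QRT}{m\delta^2}=\frac{64}{C_1}.$$

For condition 3, split $\sum_{j\in L_{k'}}z_j$ according to whether the membership of $j$ in $L_{k'}$ has been exposed.

While the current level is below $k'$, at most $n/8$ of these memberships are exposed. In order of exposure, they are independent Bernoulli$(\beta)$ variables. Except with probability $\varrho$ per level, at most $\beta n/5$ of them are positive.

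Given the answer, the unexposed part is a sum of independent $[0,1]$-valued variables. By (K), its mean is at most $\beta n/8$. It exceeds $\beta n/5$ with probability at most $\varrho$ per call and level.

Finally, $|L_{k'}|\ge0.9\beta n$ except with probability $\varrho$ per level. Outside these events, $Z_{k'}\le0.4/0.9<1/2$. ∎

### D.4 The output policy

Let $x$ be the output of the simulated run. Define

$$D=L_1\cup\dots\cup L_{k^*},\qquad U=(L_{k^*+1}\cup\dots\cup L_R)\setminus D .$$

Each site belongs to $U$ independently, with probability $(1-\beta)^{R/2}\big(1-(1-\beta)^{R/2}\big)\ge1/70$. Chernoff bounds show that the following all hold, except with probability $4R\varrho$:

$$0.9\beta n\le|L_k|\le2\beta n\ \ (k\ge1),\qquad |L_k\cap D|\le\beta n/5\ \ (k>k^*),\qquad |U|\ge n/100. \tag{6}$$

For the middle bound, condition on $D$, which has size at most $n/32$ when the first bound holds. Assume (6) from now on.

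**A response for nature.** At sites in $D$, use the nominal kernel. At each site $i\notin D$, set $z_j=1$ for $j\in D\cup\{0\}$ and $z_j=0$ otherwise. Then $Z_k=1$ for $k\le k^*$, and $Z_k\le1/2$ for $k>k^*$. Choose the chain parameters as follows, with all unspecified parameters equal to zero.

- *Levels $k<k^*$.* For $t<T$, set $b=g=1/2$ on the actions $(k,t,r_t,u,-\xi_{t,u})$. For $t=T$, set $b=g=1/4$ on the whole row $r_T$. Then $\bar b_t=\bar g_t=1/4$ for all $t$, while $\tilde b_t=\tilde g_t=0$ for $t<T$. Constraints (H1)–(H4) hold, and (H5) is absent because $i\notin L_{k+1}$.
- *Level $k^*$.* Set $b=1/4$ on the whole row $r_1$ of group $1$, which we call the *marked row*. All of (H1)–(H5) hold.
- *Levels $k>k^*$.* All parameters are zero, and all of (H1)–(H5) hold.

The budgets (K) also hold, so this kernel is admissible. From a site outside $D$, it never leads into $D$. At those sites, $b_a=g_a$ for every chain action outside the marked row.

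Let $\pi$ be the largest probability that $x$ assigns to the marked row, over all $2n$ states of the sites. Evaluate $x$ under this kernel, and let $-w$ be the smaller of zero and its least value at the sites outside $D$. The evaluation equation gives $-w\ge-\lambda w-H\pi/4$. Hence

$$v^x\ge-H^2\pi/4\quad\text{at every site outside } D. \tag{7}$$

The simulator never exposes a row of level $k^*$, so $x$ is independent of the marked rows. Thus $\mathbb E\pi\le2n/m$. By Markov's inequality, $\pi\le e^{-8}/(50T)$ except with probability $100e^8/C_1$. In that case, the right side of (7) is at least $-e^{-8}w_0/2$.

Now apply Lemma 8 on $U$, and use $v^x\ge v^*$ at all other states. We obtain

$$p_0^\top(v^x-v^*)\ge\frac1{100}\cdot\frac{e^{-8}w_0}2=\frac{e^{-8}H^2}{20000\,T}>2\epsilon .$$

By Lemma 9, the real algorithm outputs the same policy, apart from the exceptional event in that lemma. The total probability of all exceptional events is at most

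$$\frac{64+100e^8}{C_1}+(Q+6)R\varrho .$$

We have $\varrho\le\exp(-\mathcal L/(19200c_2))$ and $(Q+6)R\le7e^{3\mathcal L}$. Taking $C_1$ large and $c_2$ small makes the total at most $1/3$.

This bound holds for every random seed. Averaging over seeds, some fixed instance has success probability at most $1/3$. ∎
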